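# A frequency domain strong invariance principle and the Glivenko–Cantelli property of orthogonal samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal sample consists of $2M$ modulated versions of an estimator computed from a time series of length $T$. Subba Rao conjectured that its empirical distribution converges almost surely to the limiting null distribution. We settle this for sample means and Lipschitz weighted average periodograms whose summands are stationary, ergodic and square integrable, have a nonzero long run variance, and satisfy the Hannan or the Maxwell–Woodroofe condition. For nondecreasing $M_T\to\infty$ with $M_T=o(T)$ and $M_{2T}=O(M_T)$, the conjecture holds if and only if $M_T/\log\log T\to\infty$. At the critical rate, the cluster points of the empirical distribution form a relative entropy ball. With slightly stronger moments, convergence above the threshold is uniform in $M$. The main tool is an extension of Strassen's invariance principle from the sum to a growing number of Fourier coefficients. The method also gives the almost sure limiting distribution of the whole discrete Fourier transform of any ergodic, purely nondeterministic series with finite variance.

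## 1 Introduction

Frequency domain inference treats neighbouring Fourier coefficients as a Gaussian random sample. For a fixed number of coefficients the central limit theorem justifies this. In practice their number grows with the sample size, it may be chosen from the data, and only one realisation is available. The question is then whether the coefficients of that realisation resemble a Gaussian sample.

The method of orthogonal samples (Subba Rao, 2018) depends on the answer. Consider first the mean of a centred stationary series $\{\xi_t\}$, and let
$$Z_T(r)=\frac1{\sqrt T}\sum_{t=1}^T\xi_te^{-it\omega_r},\qquad \omega_r=\frac{2\pi r}{T}.\tag{1}$$
The estimation error is $Z_T(0)$. The variables $\sqrt2\,\Re Z_T(r)$ and $\sqrt2\,\Im Z_T(r)$, $1\le r\le M$, can be computed without knowing the mean, and they serve as replicates of that error. Subba Rao extends this construction to weighted average periodograms and takes critical values from the empirical distribution $\widehat F_{M,T}$ of the squared replicates. Section 3 of that paper conjectures that
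$$\sup_x|\widehat F_{M,T}(x)-F(x)|\to0\quad\text{almost surely as }M,T\to\infty,\tag{2}$$
where $F$ is the limiting null distribution.

The closest earlier results average over all Fourier frequencies. Freedman and Lane (1980) proved convergence in probability for iid variables with finite variance. Chen and Hannan (1980) obtained almost sure convergence under further moment and smoothness conditions; see also Kokoszka and Mikosch (2000). Shao and Wu (2007) proved convergence in probability for nonlinear series. Peligrad and Wu (2010) proved a central limit theorem at almost every fixed frequency, with no rate of decay of dependence. In (2), only a vanishing fraction of the frequencies is used.

The usual route to almost sure results of this kind is a strong approximation of partial sums (Damerdji, 1991; Flegal and Jones, 2010). An error $o(T^{1/p})$, which is optimal with $p>2$ moments (Berkes, Liu and Wu, 2014), is adequate when $M=O(T^{1-2/p})$. With two moments, the error $o(\sqrt{T\log\log T})$ of Strassen (1964) cannot be improved (Major, 1976), and it is too large for (2). The recent time-uniform variance estimation results of Ge and Liu (2026) also use more than two moments.

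We measure the approximation error in mean square over frequencies instead. Suppose that the series is ergodic, has finite variance, and satisfies the condition of Hannan (1973) or that of Maxwell and Woodroofe (2000). Let $M_T=o(T)$ be nondecreasing with $M_{2T}=O(M_T)$. We construct an iid Gaussian sequence whose transform $G_T$ satisfies
$$\sum_{r=0}^{M_T}|Z_T(r)-G_T(r)|^2=o(M_T+\log\log T)\quad\text{almost surely}.\tag{3}$$
The case $M_T=0$ is Strassen's invariance principle, which under these dependence conditions is due to Cuny (2015, 2017). Thus the assumptions used to approximate one coefficient suffice to approximate $M_T$ of them, with an error per coefficient that vanishes once $M_T$ is of order $\log\log T$.

Section 2 states (3) and applies it to weighted average periodograms. Section 3 shows that, under the same assumptions with $M_T\to\infty$ and a nonzero long run variance, (2) holds exactly when $M_T/\log\log T\to\infty$. It also identifies the error when (2) fails. Section 4 treats data-driven $M$, under slightly stronger moments, and $M$ proportional to $T$. The proofs are in the supplementary material.

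## 2 Orthogonal samples and their Gaussian approximation

### 2.1 Notation and assumptions

We work on a countably generated probability space with an invertible, ergodic, measure preserving shift $\mathsf S$ and an increasing filtration $\mathcal F_t=\mathsf S^{-t}\mathcal F_0$. A stationary sequence is one of the form $\xi_t=\xi_0\circ\mathsf S^t$. We write $\mathrm E_t=\mathrm E(\cdot\mid\mathcal F_t)$ and $\mathcal P_t=\mathrm E_t-\mathrm E_{t-1}$. The Euclidean norm is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$.

**Assumption 2.1 (projective condition of order $p\ge2$).** The sequence $\{\xi_t\}$ is stationary and $\mathbb R^L$-valued, with mean zero and $\|\xi_0\|_p<\infty$. One of the following holds.

- **(H)** $\xi_0=\sum_{j\in\mathbb Z}\mathcal P_j\xi_0$ and $\sum_j\|\mathcal P_j\xi_0\|_p<\infty$.
- **(MW)** $\xi_0$ is $\mathcal F_0$-measurable and $\sum_{j\ge0}2^{-j/2}\|\mathrm E_0(\xi_1+\dots+\xi_{2^j})\|_p<\infty$.

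With $p=2$ this covers every square integrable stationary martingale difference sequence. It implies that $\Sigma=\lim_T\operatorname{var}Z_T(0)$ exists and that $Z_T(0)$ converges in distribution to $\gamma=\mathcal N(0,\Sigma)$; see Lemma A.3.

### 2.2 Weighted average periodograms

Let $\{X_t\}$ be real and stationary, with mean zero, $\mathrm EX_0^4<\infty$ and autocovariance $c(h)$. Put $J_T(\omega)=(2\pi T)^{-1/2}\sum_{t=1}^TX_te^{it\omega}$ and
$$A_T(\phi;r)=\frac1T\sum_{k=1}^T\phi(\omega_k)J_T(\omega_k)\overline{J_T(\omega_{k+r})}.$$
Here $\phi(\omega)=\sum_h\phi_he^{ih\omega}$ is a vector of $L$ periodic Lipschitz functions, with $\phi_h\in\mathbb R^L$. The real vector $A_T(\phi;0)$ estimates $A(\phi)=(2\pi)^{-1}\sum_h\phi_hc(h)$, and the terms with $r\ge1$ give its orthogonal sample. The summands of this estimator are
$$\xi_t=\frac1{2\pi}\sum_h\phi_h\{X_tX_{t-h}-c(h)\}.\tag{4}$$

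**Lemma 2.1.** *Let $Z_T$ be defined by (1) and (4). Then, almost surely,*
$$\max_{0\le r<T}\big|\sqrt T\{A_T(\phi;r)-A(\phi)1_{r=0}\}-Z_T(r)\big|\to0.$$
*Moreover, (4) satisfies (H) of order $p$ in each of the following cases.*

*(a) $X_0\in L^{2p}$ is a function of an iid sequence $\{\varepsilon_j\}_{j\in\mathbb Z}$ on which $\mathsf S$ acts as the shift, and $\sum_j\delta_j<\infty$. Here $\delta_j$ is the $L^{2p}$ norm of the change in $X_0$ when $\varepsilon_j$ is replaced by an independent copy.*

*(b) $\{X_t\}$ is $\alpha$-mixing, $\|X_0\|_q<\infty$ for some $q>2p$, and $\sum_j\alpha(j)^{1/p-2/q}<\infty$.*

**PROOF** In the supplementary material. □

Every result below therefore remains true when $Z_T(r)$ is replaced by $\sqrt T\{A_T(\phi;r)-A(\phi)1_{r=0}\}$. Case (a) with $p=2$ requires four moments of $X_t$. The conditions in Theorem 2.2 of Subba Rao (2018), namely $\alpha(j)=O(j^{-s})$, $s>6$ and $q>4s/(s-6)$, give $s(1/2-2/q)>3$. They thus imply (b) for some $p>2$.

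### 2.3 A strong invariance principle

For a sequence $\{g_t\}$, let $G_T(r)$ be its transform (1), and set
$$\Delta_T(M)=\sum_{r=0}^M|Z_T(r)-G_T(r)|^2.$$

**Theorem 2.1.** *Suppose Assumption 2.1 holds, and let $M_T\ge0$ be integers with $M_T/T\to0$. In each case below there is an iid $\mathcal N(0,\Sigma)$ sequence $\{g_t\}$, on an extension of the probability space, for which the conclusion holds almost surely.*

*(i) If $M_T$ is nondecreasing and $M_{2T}=O(M_T)$, then $\Delta_T(M_T)=o(M_T+\log\log T)$.*

*(ii) If $p>2$, then*
$$\max_{0\le M\le M_T}\frac{\Delta_T(M)}{M+\log\log T}\to0.$$

*(iii) If $T_{j+1}\ge2T_j$ and $\sum_j\exp(-bM_{T_j})<\infty$ for some $b>0$, then $\Delta_{T_j}(M_{T_j})=o(M_{T_j})$.*

*The construction may depend on $\{M_T\}$, and in (iii) on $\{T_j\}$.*

**PROOF** In the supplementary material. □

**Remark 2.1.** Some upper restriction on $M$ is necessary. By Parseval's identity, $\Delta_T(\lfloor T/2\rfloor)\ge\frac12\sum_{t\le T}|\xi_t-g_t|^2$. For iid signs this is of order $T$ under every coupling.

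The main step is a maximal inequality for squared block sums of a martingale (Lemma A.1). With only two moments, the conditional variance may arrive in bursts, and the ergodic theorem gives no rate for their size. We treat the variance as work entering a queue. A block with unusually large variance must raise the workload, and the increments of the workload can be summed over all dyadic sample sizes using a first moment alone.

## 3 Testing with orthogonal samples

To test $A(\phi)=0$, Subba Rao uses $S_T=T|A_T(\phi;0)|^2$. Its limiting null distribution is $F(x)=\gamma\{z:|z|^2\le x\}$. Define
$$\widehat\nu_{M,T}=\frac1{2M}\sum_{r=1}^M\Big(\delta_{\sqrt2\Re Z_T(r)}+\delta_{\sqrt2\Im Z_T(r)}\Big),\qquad \widehat F_{M,T}(x)=\widehat\nu_{M,T}\{z:|z|^2\le x\}.$$
Let $H(\nu\mid\gamma)=\int\log(d\nu/d\gamma)\,d\nu$, with $H=\infty$ unless $\nu\ll\gamma$. Probability measures carry the weak topology. The following results hold under both the null and the alternative.

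**Theorem 3.1.** *Suppose Assumption 2.1 holds, $M_T\to\infty$ and $M_T/T\to0$. Then $\widehat\nu_{M_T,T}\to\gamma$ in probability.*

*Suppose further that $M_T$ is nondecreasing and, if $p=2$, that $M_{2T}=O(M_T)$. Let*
$$\kappa=\liminf_{T\to\infty}\frac{M_T}{\log\log T}.$$
*The following hold almost surely.*

*(i) If $\kappa=\infty$, then $\widehat\nu_{M_T,T}\to\gamma$.*

*(ii) If $0<\kappa<\infty$, then $\{\widehat\nu_{M_T,T}\}$ is relatively compact and its set of cluster points is*
$$\{\nu:\ H(\nu\mid\gamma)\le1/(2\kappa)\}.$$

*(iii) If $\kappa=0$, then every $\nu$ with $H(\nu\mid\gamma)<\infty$ is a cluster point.*

**PROOF** In the supplementary material. □

This decides (2). Write $\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

**Corollary 3.1.** *Suppose all the conditions of Theorem 3.1 hold and $\Sigma\ne0$. Then (2) holds along $M=M_T$ if and only if $M_T/\log\log T\to\infty$. If $\kappa<\infty$, then almost surely*
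$$\limsup_{T\to\infty}\sup_x|\widehat F_{M_T,T}(x)-F(x)|=\sup\{|u-v|:\ u\in[0,1],\ v\in(0,1),\ 2\kappa\,\mathrm{kl}(u,v)\le1\}>0.$$

**PROOF** Since $\Sigma\neq0$, $F$ is continuous. By Pólya's theorem, the map $\nu\mapsto\sup_x|\nu\{|z|^2\le x\}-F(x)|$ is continuous at every $\nu\ll\gamma$. If a ball has $\nu$-measure $u$ and $\gamma$-measure $v$, Jensen's inequality gives $H(\nu\mid\gamma)\ge\mathrm{kl}(u,v)$. Equality holds when $d\nu/d\gamma$ is constant on the ball and on its complement. Every $v\in(0,1)$ is the measure of a centred ball, so the result follows from Theorem 3.1. □

For $L=1$, the orthogonal sample is also used to estimate the variance $V=\Sigma$, by $\widehat V_{M,T}=M^{-1}\sum_{r=1}^M|Z_T(r)|^2$.

**Theorem 3.2.** *Suppose all the conditions of Theorem 3.1 hold, with $L=1$ and $V>0$. Then $\widehat V_{M_T,T}\to V$ almost surely if and only if $\kappa=\infty$. If $0<\kappa<\infty$, then almost surely $\widehat V_{M_T,T}/V$ is bounded and its set of cluster points is*
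$$\{x>0:\ x-1-\log x\le1/\kappa\}.$$

**PROOF** In the supplementary material. □

**Example 3.1.** If $M_T=\lceil\log\log T\rceil$, then $\widehat V_{M_T,T}/V$ has lower limit approximately $0.159$ and upper limit approximately $3.146$. These constants are the same for every series covered by the theorem.

## 4 The choice of $M$

### 4.1 Data-driven choices

Subba Rao selects $M$ by minimising a criterion computed from the orthogonal sample itself. The next result allows any selection rule within a suitable range.

**Theorem 4.1.** *Suppose Assumption 2.1 holds with $p>2$ and $\Sigma\ne0$. Let $m_T\le M_T$ satisfy $m_T/\log\log T\to\infty$ and $M_T/T\to0$. Then, almost surely,*
$$\max_{m_T\le M\le M_T}\ \sup_x|\widehat F_{M,T}(x)-F(x)|\to0.$$
*If $L=1$, then also $\max_{m_T\le M\le M_T}|\widehat V_{M,T}-V|\to0$ almost surely.*

**PROOF** In the supplementary material. □

Hence, for any random $\widehat M\in[m_T,M_T]$, the p-value $1-\widehat F_{\widehat M,T}(S_T)$ is asymptotically uniform under the null. This remains true if $\widehat M$ is chosen to make the p-value as small as possible.

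### 4.2 A positive fraction of the frequencies

When $M$ is proportional to $T$, no summability condition is needed. We call $\{\xi_t\}$ *purely nondeterministic* if $\xi_0=\sum_j\mathcal P_j\xi_0$ in $L^2$. For an adapted series this means $\mathrm E(\xi_0\mid\bigcap_t\mathcal F_t)=0$, the condition of Peligrad and Wu (2010). Let $\mathcal N_{\mathbb C}(v)$ be the centred, rotation invariant complex Gaussian law with $\mathrm E|z|^2=v$.

**Theorem 4.2.** *Let $\{\xi_t\}$ be real, stationary, ergodic, square integrable and purely nondeterministic. Then it has a spectral density $V(\omega)/2\pi$, and almost surely*
$$\frac1T\sum_{r=0}^{T-1}\delta_{(\omega_r,Z_T(r))}\ \to\ \frac{d\omega}{2\pi}\,\mathcal N_{\mathbb C}(V(\omega))(dz)\qquad\text{weakly}.$$

**PROOF** In the supplementary material. □

In particular, if $M_T/T\to\beta\in(0,1/2)$, then $\widehat\nu_{M_T,T}$ converges almost surely to $\beta^{-1}\int_0^\beta\mathcal N(0,V(2\pi u))\,du$. This is in general different from $\gamma$, which explains the condition $M_T/T\to0$ in Section 3.

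## Concluding remarks

Under the assumptions of Corollary 3.1, the conjectured Glivenko–Cantelli property holds precisely above the $\log\log T$ threshold. Finite variance of the summands suffices, and the behaviour at the threshold does not depend on their distribution.

The results give no rate of convergence, and they do not address summands of infinite variance. We do not know whether Theorem 2.1(ii) holds with $p=2$. The example of Monroe (1976), in which the quadratic variations of a martingale along nested partitions fail to converge almost surely, suggests that it may not.

## References

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.

Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42.

Berkes, I. and Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* 7.

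Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.

Chen, Z.-G. and Hannan, E. J. (1980). The distribution of periodogram ordinates. *J. Time Ser. Anal.* 1.

Cuny, C. (2015). A compact LIL for martingales in 2-smooth Banach spaces with applications. *Bernoulli* 21.

Cuny, C. (2017). Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.* 45.

Damerdji, H. (1991). Strong consistency and other properties of the spectral variance estimator. *Management Sci.* 37.

Deheuvels, P. and Mason, D. M. (1990). Nonstandard functional laws of the iterated logarithm for tail empirical and quantile processes. *Ann. Probab.* 18.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. *Ann. Statist.* 38.

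Freedman, D. and Lane, D. (1980). The empirical distribution of Fourier coefficients. *Ann. Statist.* 8.

Ge, M. and Liu, Y. (2026). Time-uniform dependent central limit theory. arXiv:2610.29288.

Gordin, M. and Peligrad, M. (2011). On the functional central limit theorem via martingale approximation. *Bernoulli* 17.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete* 26.

Kokoszka, P. and Mikosch, T. (2000). The periodogram at the Fourier frequencies. *Stochastic Process. Appl.* 86.

Major, P. (1976). Approximation of partial sums of i.i.d.r.v.s when the summands have only two moments. *Z. Wahrsch. Verw. Gebiete* 35.

Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3.

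Monroe, I. (1976). Almost sure convergence of the quadratic variation of martingales: a counterexample. *Ann. Probab.* 4.

Montgomery, H. L. and Vaughan, R. C. (1973). The large sieve. *Mathematika* 20.

Peligrad, M., Utev, S. and Wu, W. B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.* 135.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* 38.

Shao, X. and Wu, W. B. (2007). Asymptotic spectral theory for nonlinear time series. *Ann. Statist.* 35.

Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* 3.

Subba Rao, S. (2018). Orthogonal samples for estimators in time series. *J. Time Ser. Anal.* 39. Numbering refers to arXiv:1611.00398.

# Supplementary material

Throughout, $n$ and $\ell$ are powers of two with $\ell\le n$, and $C$ is a constant that may change from line to line. Partition $\{1,\dots,n\}$ into consecutive blocks $B$ of length $\ell$. For a sequence $x=\{x_t\}$, define
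$$\operatorname{osc}_B(x)=\max_{I\subset B}\Big|\sum_{t\in I}x_t\Big|,\qquad Q_{n,\ell}(x)=\Big(\frac1n\sum_B\operatorname{osc}_B(x)^2\Big)^{1/2},$$
where $I$ ranges over intervals. Each $Q_{n,\ell}$ is a seminorm. It does not increase when $x$ is set to zero outside an interval.

A family $\mathcal A$ of pairs $(n,\ell)$ is *$p$-admissible* if
$$\sum_{(n,\ell)\in\mathcal A}e^{-n/\ell}\le1$$
and, when $p=2$, each $n$ occurs in at most one pair.

We use the maximal ergodic inequality. For stationary $u_t\ge0$, the variable $u^*=\sup_m m^{-1}\sum_{t=1}^mu_t$ satisfies $\Pr(u^*>\lambda)\le\mathrm Eu_0/\lambda$. Consequently
$$\mathrm E\sqrt{u^*}\le2\sqrt{\mathrm Eu_0}.\tag{5}$$

## A Proofs for Section 2

**Lemma A.1.** *Let $\{d_t\}$ be a stationary martingale difference sequence in $L^p$, $p\ge2$. The shift need not be ergodic. For every $p$-admissible $\mathcal A$,*
$$\mathrm E\sup_{\mathcal A}Q_{n,\ell}(d)\le C\|d_0\|_p,$$
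*where $C$ depends only on $p$ and the dimension.*

**PROOF** We may take $d_t$ real. Put $u_t=d_t^2+\mathrm E_{t-1}d_t^2$. Let $\mu=\mathrm Eu_0$ if $p=2$, and $\mu=\mathrm E[u_0\log(e+u_0)]$ if $p>2$. We show that, for $y\ge1$,
$$\Pr\Big(\sup_{\mathcal A}Q_{n,\ell}(d)^2>Cy\Big)\le e^{1-y}+C\mu.\tag{6}$$
This suffices. Indeed, suppose $\|d_0\|_p=1$ and apply (6) to $d/\sqrt\lambda$ with $y=\sqrt\lambda$, $\lambda\ge1$. This gives $\Pr(\sup_{\mathcal A}Q_{n,\ell}(d)>C\lambda^{3/4})\le C/\lambda$, which is an integrable tail bound.

*Step 1: the workload.* Define the stationary $[0,\infty]$-valued sequence
$$W_t=\sup_{s\le t}\sum_{s<j\le t}(u_j-1).$$
It satisfies Lindley's recursion $W_t=(W_{t-1}+u_t-1)^+$. The event $\Omega_0=\{W_0=0,\ u^*\le1\}$ has probability at least $1-2\mu$, by the maximal ergodic inequality in both directions of time. On $\Omega_0$ we have $W_t\le t$ for all $t\ge0$.

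Fix $(n,\ell)$ and a block $B=(b,b+\ell]$. For $t\in B$, put $D_t=\sum_{b<j\le t}d_j$ and $U_t=\sum_{b<j\le t}u_j$, and write $U_B=U_{b+\ell}$. Let $\tau$ be the first $t\in B$ with $U_t>2\ell$, with $\tau=\infty$ if there is none. Set
$$Y_B=\max_{t\in B,\ t<\tau}D_t^2,\qquad Y_B'=\max_{t\in B}(D_t-D_{t\wedge\tau})^2,$$
where an empty maximum is zero. The squared increment at $\tau$ is at most $U_B$, so
$$\operatorname{osc}_B(d)^2\le12\,(Y_B+U_B+Y_B').\tag{7}$$

*Step 2: before $\tau$.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp(\theta D_t-\theta^2U_t/2)$ is a supermartingale for each real $\theta$, as in Bercu and Touati (2008). The maximal inequality for nonnegative supermartingales, with $\theta=\pm\sqrt x/(2\ell)$, gives
$$\Pr(Y_B>x\mid\mathcal F_b)\le2e^{-x/(4\ell)}.$$
Hence $\mathrm E_b\exp\{Y_B/(8\ell)\}\le3$. Conditioning successively over the blocks,
$$\Pr\Big(\sum_BY_B>8(y+2)n\Big)\le e^{-yn/\ell}\le e^{1-y}e^{-n/\ell}.\tag{8}$$
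These probabilities sum over $\mathcal A$ to at most $e^{1-y}$.

*Step 3: after $\tau$.* Put
$$y_B=(Y_B'\wedge n)\,1\{W_b\le n\},\qquad v_B=(U_B\wedge n)\,1\{U_B>2\ell,\ W_b\le n\}.$$
We use Theorem 21.1 of Burkholder (1973). Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2x)\le c\Phi(x)$. Then
$$\mathrm E\Phi(f^*)\le C_c\{\mathrm E\Phi(s)+\mathrm E\Phi(d^*)\}$$
for any martingale with maximal function $f^*$, conditional square function $s$ and largest absolute increment $d^*$.

For the martingale $D_t-D_{t\wedge\tau}$, both $s^2$ and $(d^*)^2$ are at most $U_B1\{U_B>2\ell\}$. Multiply this martingale by the indicator of an arbitrary event of $\mathcal F_b$, and take $\Phi(x)=(x^2\wedge n)^i$. We obtain an absolute constant $C_0$ such that
$$\mathrm E_by_B^i\le C_0\mathrm E_bv_B^i,\qquad i=1,2.$$
Thus $y_B-C_0v_B$ has nonpositive conditional mean and second moment at most $C\mathrm Ev_B^2$. Centre these variables conditionally and apply Chebyshev's inequality. Since also $\Pr(y_B=n)\le n^{-2}\mathrm Ey_B^2$, we get
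$$\Pr\Big(\sum_B(y_B-C_0v_B)>n\ \text{ or }\ \max_By_B=n\Big)\le\frac C{n^2}\sum_B\mathrm Ev_B^2.\tag{9}$$
On $\Omega_0$ we have $\sum_Bv_B\le\sum_BU_B\le n$. If in addition the event in (9) does not occur, then $Y_B'=y_B$ for all $B$, and $\sum_BY_B'\le(C_0+1)n$. In view of (7) and (8), it remains to prove
$$\sum_{(n,\ell)\in\mathcal A}\frac1{n^2}\sum_B\mathrm Ev_B^2\le C\mu.\tag{10}$$

*Step 4: counting level crossings.* Suppose $v=v_B>0$. Then $\ell\le v\le n$, $W_b\le n$, and
$$W_{b+\ell}-W_b\ge U_B-\ell\ge v/2.$$
So the interval $(W_b+v/4,\,W_b+v/2]$ is covered by the sets
$$\mathcal I_t=\{w\in\mathbb R:W_{t-1}<w\le W_t\},\qquad t\in B.$$
The length of $\mathcal I_t$ is at most $u_t$. Those sets with $u_t\le v/(8\ell)$ therefore have total length at most $v/8$. Hence a set of levels $w$ of measure at least $v/8$ is covered by sets $\mathcal I_t$ with $v<8\ell u_t$. At these levels, $\ell\le v\le4w\le8n$. It follows that
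$$v_B^2\le64\sum_{t\in B}\int_{\mathcal I_t}\min(w,\ell u_t)\,1\{\ell\le4w\le8n\}\,dw.$$
By stationarity, the left side of (10) is at most
$$64\,\mathrm E\int_{\mathcal I_0}\ \sum_{(n,\ell)\in\mathcal A}\frac{\min(w,\ell u_0)}n\,1\{\ell\le4w\le8n\}\,dw.$$
If each $n$ occurs at most once, the inner sum is at most $\sum_{n\ge w/2}w/n\le4$, because $n$ runs over powers of two. In general,
$$\sum_{\ell\le4w}\min(w,\ell u_0)\le Cw\log(e+u_0).$$
To see this, note that the terms with $\ell u_0\le w$ sum to at most $2w$, and at most $C\log(e+u_0)$ terms remain. The inner sum is then at most $C\log(e+u_0)$. Since $\mathcal I_0$ has length at most $u_0$, (10) follows in both cases. □

**Lemma A.2.** *If $\{z_t\}$ is stationary and square integrable, not necessarily ergodic, then*
$$\lim_{\ell_0\to\infty}\mathrm E\sup_{n\ge\ell\ge\ell_0}\Big(\frac1n\sum_B\max_{t\in B}|z_t|^2\Big)^{1/2}=0.$$

**PROOF** For $a>0$ we have $\max_B|z_t|^2\le a^2+\sum_{t\in B}|z_t|^21\{|z_t|>a\}$. By (5), the expectation is at most $a/\sqrt{\ell_0}+2\|z_01\{|z_0|>a\}\|_2$. Let $\ell_0\to\infty$ and then $a\to\infty$. □

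The next lemma adapts the usual martingale approximations to $Q_{n,\ell}$. For (MW) we use the dyadic argument of Peligrad, Utev and Wu (2007) and the averaging of Gordin and Peligrad (2011).

**Lemma A.3.** *Suppose Assumption 2.1 holds, and let $\epsilon>0$. Then*
$$\xi_t=d_t+z_{t-1}-z_t+e_t,$$
*where all the sequences are stationary and in $L^p$, and $\{d_t\}$ is a martingale difference sequence. For every $p$-admissible $\mathcal A$,*
$$\sup_T T^{-1/2}\|e_1+\dots+e_T\|_2\le\epsilon,\qquad\mathrm E\sup_{\mathcal A}Q_{n,\ell}(e)\le\epsilon.$$
*Consequently $\Sigma$ exists, $\operatorname{var}d_0\to\Sigma$ as $\epsilon\to0$, and $Z_T(0)$ has limiting law $\gamma$.*

**PROOF** Under (H), take
$$d_t=\sum_{|j|\le m}\mathcal P_t\xi_{t-j},\qquad e_t=\sum_{|j|>m}\mathcal P_{t+j}\xi_t.$$
The sequence $\mathcal P_{t+j}\xi_t$ is a shift of $\mathcal P_t\xi_{t-j}$, so $\xi_t-d_t-e_t$ has the form $z_{t-1}-z_t$. For fixed $j$, $\mathcal P_{t+j}\xi_t$ is a martingale difference sequence for $\{\mathcal F_{t+j}\}$. By orthogonality and Lemma A.1, both quantities in the statement are at most $C\sum_{|j|>m}\|\mathcal P_j\xi_0\|_p$, which is small for large $m$.

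Under (MW), first consider any adapted stationary sequence $e$, and put
$$N(e)=\|e_0\|_p+\sum_{j\ge0}2^{-j/2}\|\mathrm E_0(e_1+\dots+e_{2^j})\|_p.$$
For a dyadic interval $D=(b,b+2^j]$, let $a_D=\mathrm E_b\sum_{t\in D}e_t$. Put $m_D=e_{b+1}-a_D$ if $j=0$. Otherwise put $m_D=a_{D'}+a_{D''}-a_D$, where $D'$ and $D''$ are the halves of $D$.

At level $j$ these variables form sequences $a^{(j)}$ and $m^{(j)}$ that are stationary under $\mathsf S^{2^j}$. The second is a martingale difference sequence, and
$$\sum_j2^{-j/2}\big(\|a^{(j)}_1\|_p+\|m^{(j)}_1\|_p\big)\le CN(e).$$
If $I$ is an initial segment of a dyadic block, telescoping gives
$$\sum_{t\in I}e_t=\sum_{D\subset I}m_D+\sum_{D\text{ maximal in }I}a_D,$$
with at most one maximal interval at each level. Hence $\|e_1+\dots+e_T\|_2\le C\sqrt T\,N(e)$, and
$$Q_{n,\ell}(e)\le2\sum_{2^j\le\ell}2^{-j/2}\big\{Q_{n/2^j,\,\ell/2^j}(m^{(j)})+Q_{n/2^j,\,1}(a^{(j)})\big\}.$$
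Dividing both entries of the pairs by $2^j$ preserves admissibility. Lemma A.1 and (5) therefore give $\mathrm E\sup_{\mathcal A}Q_{n,\ell}(e)\le CN(e)$.

Now let $\Pi h=\mathrm E_0(h\circ\mathsf S)$, a contraction of $L^p$. Take $e_0=m^{-1}\sum_{i=1}^m\Pi^i\xi_0$, with $m$ a power of two. By (MW), $\|e_0\|_p\to0$ as $m\to\infty$. Each term of $N(e)$ thus tends to zero, and it is bounded by the corresponding term of $N(\xi)$. So $N(e)\to0$. Also $\xi_0-e_0=h_0-\Pi h_0$ for some $\mathcal F_0$-measurable $h_0\in L^p$. Take $d_t=h_t-\mathrm E_{t-1}h_t$ and $z_t=\mathrm E_th_{t+1}$.

In both cases $\limsup_T\|Z_T(0)-T^{-1/2}\sum_{t\le T}d_t\|_2\le\epsilon$. This and the martingale central limit theorem give the final assertions. □

Extend the probability space by an independent iid uniform sequence $\{\upsilon_t\}$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(\upsilon_s:s\le t)$. We couple block by block given the past, following the idea of Berkes and Philipp (1979).

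**Lemma A.4.** *Suppose Assumption 2.1 holds, and let $\epsilon>0$. There are powers of two $K\le\ell_0$ and an iid $\mathcal N(0,\Sigma)$ sequence $\{g_t\}$ with the following properties.*

*(a) Each block $(g_t)_{(j-1)K<t\le jK}$ is $\mathcal G_{jK}$-measurable and independent of $\mathcal G_{(j-1)K}$.*

*(b) $\mathrm E\sup_{\mathcal A}Q_{n,\ell}(\xi-g)\le\epsilon$ for every $p$-admissible $\mathcal A$ whose pairs all have $\ell\ge\ell_0$.*

**PROOF** Take the decomposition of Lemma A.3. Write $\Sigma_d=\operatorname{var}d_0$, $\gamma_d=\mathcal N(0,\Sigma_d)$ and $R_K=K^{-1/2}\sum_{t=1}^Kd_t$. We need two facts.

First, $\{|R_K|^p\}$ is uniformly integrable. Indeed, by truncation and conditional centring, $d$ is the sum of a bounded martingale difference sequence and one of arbitrarily small $L^p$ norm. Apply Burkholder's inequality in $L^{2p}$ to the first and in $L^p$ to the second.

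Second, for each $\gamma_d$-continuity set $A$,
$$\Pr(R_K\in A\mid\mathcal F_0)\to\gamma_d(A)\quad\text{in probability}.\tag{11}$$
Otherwise there are $\delta>0$ and, along a subsequence, events $E_K\in\mathcal F_0$ with $\Pr(E_K)\ge\delta$ and $|\Pr(R_K\in A\mid E_K)-\gamma_d(A)|\ge\delta$. Under $\Pr(\cdot\mid E_K)$, the variables $d_1,\dots,d_K$ are still martingale differences, with the same conditional moments. Their average conditional covariance tends to $\Sigma_d$, and the conditional Lindeberg sums tend to zero, in probability. This holds under $\Pr$ by the ergodic theorem and square integrability, and it carries over because $\Pr(\cdot\mid E_K)\le\delta^{-1}\Pr$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives a contradiction.

Given $\delta>0$, partition $\mathbb R^L$ into finitely many continuity sets $A_0,\dots,A_m$, where $\gamma_d(A_0)\le\delta$ and the other sets have diameter at most $\delta$. Put $p_i=\Pr(R_K\in A_i\mid\mathcal F_0)$ and $q_i=\gamma_d(A_i)$. Use $\upsilon_K$ to make the following random choices.

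If $R_K\in A_i$, keep the label $i$ with probability $\min(1,q_i/p_i)$. Otherwise draw a label $i'$ with probability proportional to $(q_{i'}-p_{i'})^+$. Given $\mathcal G_0$, the final label has law $(q_i)$. Then draw $(\eta_1,\dots,\eta_K)$ from the iid $\mathcal N(0,I_L)$ law, conditioned on $K^{-1/2}\Sigma_d^{1/2}\sum_t\eta_t$ lying in the labelled set. This block is standard Gaussian and independent of $\mathcal G_0$. Repeat the construction on all blocks by shifting, and put $g_t=\Sigma^{1/2}\eta_t$. This gives (a).

Let $x_t=d_t-\Sigma_d^{1/2}\eta_t$ and $\bar x_j=K^{-1/2}\sum_{(j-1)K<t\le jK}x_t$. Then $\{\bar x_j\}$ is a stationary martingale difference sequence for $\{\mathcal G_{jK}\}$. By (11), $\limsup_K\Pr(|\bar x_1|>\delta)\le\delta$. By uniform integrability, $\|\bar x_1\|_p$ is arbitrarily small if $\delta$ is small and $K$ is then large.

Fix such a $K$, and put $z_j'=\sum_{(j-1)K<t\le jK}|x_t|$. An interval consists of complete $K$-blocks and at most two incomplete ones. So, for $\ell\ge K$,
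$$Q_{n,\ell}(x)\le Q_{n/K,\,\ell/K}(\bar x)+2\Big(\frac1n\sum_B\max_{j:\,jK\in B}(z_j')^2\Big)^{1/2}.$$
Lemma A.1 controls the first term. Lemma A.2 controls the second when $\ell_0$ is large. Finally,
$$\xi_t-g_t=x_t+e_t+(z_{t-1}-z_t)+(\Sigma_d^{1/2}-\Sigma^{1/2})\eta_t.$$
The last three terms are controlled by Lemmas A.3, A.2 and A.1 respectively. Choosing the decomposition, $\delta$, $K$ and $\ell_0$ in that order gives (b). □

**Lemma A.5.** *Suppose Assumption 2.1 holds. Let $\mathcal A$ be $p$-admissible, with $\ell\to\infty$ as $n\to\infty$ within $\mathcal A$. There is an iid $\mathcal N(0,\Sigma)$ sequence $g$ such that, almost surely, $Q_{n,\ell}(\xi-g)\to0$ as $n\to\infty$ within $\mathcal A$.*

**PROOF** Let $g^{(i)}$, $K_i$ and $\ell_i$ be given by Lemma A.4 with $\epsilon=2^{-i}$. Choose strictly increasing powers of two $n_i\ge K_i$ such that every pair of $\mathcal A$ with $n>n_i$ has $\ell\ge\ell_i$. Put $g_t=g_t^{(1)}$ for $t\le n_1$, and $g_t=g_t^{(i)}$ for $n_i<t\le n_{i+1}$. By Lemma A.4(a), $g$ is iid Gaussian.

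Split $\xi-g$ into its restrictions to these intervals. The restriction to $(n_i,n_{i+1}]$ contributes nothing unless $n>n_i$. In that case its seminorm is at most
$$\rho_i=\sup_{(n,\ell)\in\mathcal A,\ \ell\ge\ell_i}Q_{n,\ell}(\xi-g^{(i)}).$$
Since $\mathrm E\rho_i\le2^{-i}$, we have $\sum_i\rho_i<\infty$ almost surely. The restriction to any fixed interval $I$ has seminorm at most $n^{-1/2}\sum_{t\in I}|\xi_t-g_t|$, which tends to zero. Dominated convergence over $i$ completes the proof. □

**Lemma A.6.** *If $(M+1)\ell\le T\le n$ and $0\le\vartheta\le2\pi/T$, then for every sequence $x$,*
$$\sum_{r=0}^M\Big|\frac1{\sqrt T}\sum_{t=1}^Tx_te^{-it(\omega_r+\vartheta)}\Big|^2\le C\,\frac n\ell\,Q_{n,\ell}(x)^2.$$

**PROOF** Set $x_t=0$ for $t>T$. For $B_j=(j\ell,(j+1)\ell]$, put $a_{j,k}=\sum_{t\in B_j}x_t(t/\ell-j)^k$. The weights are nondecreasing and lie in $[0,1]$, so $|a_{j,k}|\le\operatorname{osc}_{B_j}(x)$. With $\omega=\omega_r+\vartheta$ we have $0\le\ell\omega\le2\pi$ and
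$$\sum_tx_te^{-it\omega}=\sum_{k\ge0}\frac{(-i\ell\omega)^k}{k!}\sum_{0\le j<T/\ell}a_{j,k}e^{-ij\ell\omega}.$$
The large sieve inequality (Montgomery and Vaughan, 1973) states that
$$\sum_r\Big|\sum_{j=0}^{J-1}a_je^{2\pi ij\alpha_r}\Big|^2\le(J+\delta^{-1})\sum_j|a_j|^2$$
when the $\alpha_r$ are $\delta$-separated modulo one. Here $\delta=\ell/T$ and $J\le2T/\ell$. Minkowski's inequality over $k$ gives the result with $C=3e^{4\pi}$. □

**PROOF of Theorem 2.1** Let $n=2^k$ satisfy $n/2<T\le n$.

For (i), let $\ell$ be the largest power of two not exceeding $n/\{2(M_n+1+\log k)\}$. Then $e^{-n/\ell}\le k^{-2}$, so these pairs form a $2$-admissible family once finitely many are removed. Also $\ell\to\infty$ and $(M_T+1)\ell\le T$. Since $M_n\le M_{2T}=O(M_T)$, we have $n/\ell=O(M_T+\log\log T)$. Apply Lemmas A.5 and A.6.

For (ii), make the same choice with $M$ in place of $M_n$, for every $T$ and every $M\le M_T$. All the resulting pairs satisfy $n/\ell\ge2\log k$. For each large $n$, the sum of $e^{-n/\ell}$ over the distinct pairs is at most $2k^{-2}$. The family is therefore $p$-admissible after removing finitely many pairs, and $\ell\to\infty$ within it. The same two lemmas apply.

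For (iii), we may assume $b\ge2$. Different $T_j$ give different $n$. Take the largest $\ell\le n/\{b(M_{T_j}+1)\}$ and argue as before. □

**PROOF of Lemma 2.1** Since $\phi$ is Lipschitz, $\sum_hh^2|\phi_h|^2<\infty$ and $\sum_h|\phi_h|<\infty$. Let $[s]\in\{1,\dots,T\}$ be the residue of $s$ modulo $T$. Summing over $k$ in the definition gives
$$A_T(\phi;r)=\frac1{2\pi T}\sum_{t=1}^Te^{-it\omega_r}X_t\sum_h\phi_hX_{[t-h]}.$$
So the maximum in the lemma is at most $T^{-1/2}\sum_{h\neq0}|\phi_h|b_h$, where
$$b_h=\sum_{1\le t\le T,\ t-h\notin[1,T]}|X_t|\big(|X_{t-h}|+|X_{[t-h]}|\big).$$
The following bounds hold almost surely, by the ergodic theorem for $X_t^4$.

For $|h|\le T$ we have $b_h\le2\sum_{|s|\le|h|}(X_s^2+X_{T+s}^2)$. Thus $b_h=o(\sqrt T)$ for each fixed $h$, and Hardy's inequality gives
$$\sum_{0<|h|\le T}\frac{b_h^2}{h^2}\le C\sum_{|s|\le2T}X_s^4=O(T).$$
For $|h|>T$ we have $b_h^2\le CT\sum_{t=1}^T(X_t^4+X_{t-h}^4)$, so
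$$\sum_{|h|>T}\frac{b_h^2}{h^2}\le CT^2\sum_{s\in\mathbb Z}\frac{X_s^4}{(T+|s|)^2}=O(T).$$
By the Cauchy–Schwarz inequality, for each fixed $m$,
$$\sum_{h\ne0}|\phi_h|b_h\le o(\sqrt T)+O(\sqrt T)\Big(\sum_{|h|>m}h^2|\phi_h|^2\Big)^{1/2},$$
where the $O$ term does not depend on $m$. Letting $m\to\infty$ proves the first assertion.

For the second, use the filtration of $\{\varepsilon_t\}$ in (a) and that of $\{X_t\}$ in (b). The remote past is trivial in both cases, so $\xi_0=\sum_j\mathcal P_j\xi_0$. It suffices to bound $\sum_j\|\mathcal P_j(X_0X_{-h})\|_p$ uniformly in $h\ge0$.

In case (a), replacing $\varepsilon_j$ by a copy shows that the $j$th term is at most $\|X_0\|_{2p}(\delta_j+\delta_{j+h})$.

In case (b), we use the inequality $\|\mathrm E(Y\mid\mathcal F)-\mathrm EY\|_a\le6\alpha^{1/a-1/b}\|Y\|_b$ for $1\le a\le b$, where $\alpha$ is the mixing coefficient between $\mathcal F$ and $Y$ (McLeish, 1975). Set $\alpha(0)=1$. Projections with positive index vanish. For $0\le j<h$,
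$$\mathcal P_{-j}(X_0X_{-h})=X_{-h}\mathcal P_{-j}X_0,$$
which by Hölder's inequality has $L^p$ norm at most $C\alpha(j)^{1/p-2/q}$. For $j\ge h$, the mixing inequality applied to the product gives the bound $C\alpha(j-h)^{1/p-2/q}$. Both bounds are summable uniformly in $h$. □

## B Proofs for Sections 3 and 4

**PROOF of Theorems 3.1, 3.2 and 4.1** Let $\Lambda_{M,T}$ denote either of the following:

- the measure $\widehat\nu_{M,T}$, with the bounded Lipschitz metric;
- the number $(\widehat V_{M,T}/V)^{1/2}$, when $L=1$ and $V>0$.

Let $\Lambda^g_{M,T}$ be the same quantity computed from an iid $\mathcal N(0,\Sigma)$ sequence $g$. In both cases,
$$\operatorname{dist}(\Lambda_{M,T},\Lambda^g_{M,T})\le C\{\Delta_T(M)/M\}^{1/2}.\tag{12}$$

For $M<T/2$, the $2M$ vectors $\sqrt2\Re G_T(r)$ and $\sqrt2\Im G_T(r)$, $1\le r\le M$, are iid with law $\gamma$. The theorems of Sanov and Cramér (Dembo and Zeitouni, 1998, Theorems 6.2.10 and 2.2.3) give
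$$-\inf_{A^\circ}I\le\liminf_M\frac1M\log\Pr(\Lambda^g_{M,T}\in A)\le\limsup_M\frac1M\log\Pr(\Lambda^g_{M,T}\in A)\le-\inf_{\bar A}I.\tag{13}$$
Here $I(\nu)=2H(\nu\mid\gamma)$ in the first case and $I(s)=s^2-1-2\log s$ in the second. In each case $I$ is convex, has compact level sets and vanishes at exactly one point. Put $\mathcal K=\{I\le1/\kappa\}$. Deriving a cluster set from large deviations at speed $\log\log T$ is a familiar scheme; compare Deheuvels and Mason (1990) for tail empirical processes.

*Step 1: convergence in probability.* Any subsequence of sample sizes has a further subsequence satisfying the conditions of Theorem 2.1(iii). Along it, (12) and (13) show that $\Lambda_{M_T,T}$ converges in probability to the zero of $I$. Hence the full sequence does too.

*Step 2: interpolation in $T$.* Fix $n=2^k$ and $1\le M<n/4$. Divide $(n/2,n]$ into $M^4$ intervals of equal length. For an integer $T$, let $T'$ be the least integer in its interval. Write $\Gamma_t=g_1+\dots+g_t$. By Lévy's inequality there is $c_0>0$ such that, outside an event of probability $CM^4e^{-c_0M^2}$,
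$$\max_{t\le n}|\Gamma_t|\le M\sqrt n,\qquad\max_{n/2<T\le n}|\Gamma_T-\Gamma_{T'}|\le\sqrt n/M.$$
For $r\le M$, the function
$$t\mapsto T^{-1/2}e^{-2\pi irt/T}-T'^{-1/2}e^{-2\pi irt/T'}$$
has supremum and total variation at most $CM^{-2}n^{-1/2}$ on $[0,T']$. Its first term has supremum and total variation at most $Cn^{-1/2}$ on $[T',T]$. Outside the exceptional event, summation by parts therefore gives
$$\max_{n/2<T\le n}\ \max_{r\le M}|G_T(r)-G_{T'}(r)|\le C/M.\tag{14}$$

*Step 3: approach to $\mathcal K$.* Let $0<\kappa\le\infty$ and $\epsilon>0$. Because the level sets of $I$ are compact, its infimum over $\{\operatorname{dist}(\cdot,\mathcal K)\ge\epsilon\}$ exceeds $1/\kappa$. Choose $a$ below this infimum and $\kappa'<\kappa$ with $a\kappa'>1$. Then
$$\sum_k\ \sum_{M\ge\kappa'\log k}M^4\big(e^{-aM}+e^{-c_0M^2}\big)<\infty.$$
Apply (13) at the points $T'$, and use (14) and the Borel–Cantelli lemma. Almost surely, for all large $k$,
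$$\operatorname{dist}(\Lambda^g_{M,T},\mathcal K)\le2\epsilon\quad\text{whenever }2^{k-1}<T\le2^k\text{ and }\kappa'\log k\le M<2^{k-2}.\tag{15}$$
Here $\log k\sim\log\log T$. By (12) and Theorem 2.1(i) or (ii), $\operatorname{dist}(\Lambda_{M_T,T},\mathcal K)\to0$ almost surely. This gives relative compactness and places all cluster points in $\mathcal K$. When $\kappa=\infty$ it gives convergence.

Both (15) and Theorem 2.1(ii) are uniform in $M$. Taking $\kappa=\infty$ and using the continuity of $F$ therefore proves Theorem 4.1.

*Step 4: attainment of the cluster points.* Let $0\le\kappa<\infty$. Take a point $s$ and a number $a$ with $I(s)<a<1/\kappa$, and put $T_j=j^j$. We first show that
$$\sum_j\exp(-aM_{T_j})=\infty.\tag{16}$$
Choose $\kappa'>\kappa$ with $a\kappa'<1$. There are arbitrarily large $T$ with $M_T\le\kappa'\log\log T$. For such $T$ there are $(\log T)^{1-o(1)}$ indices with $T_j\le T$. By monotonicity, each contributes at least $(\log T)^{-a\kappa'}$. This proves (16).

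The terms of (16) tend to zero. So we can select disjoint finite groups of indices such that the terms in the $i$th group are at most $2^{-i}$ and have a sum in $[1,2]$. The union $\mathcal J$ of these groups satisfies
$$\sum_{j\in\mathcal J}\exp(-aM_{T_j})=\infty,\qquad\sum_{j\in\mathcal J}\exp(-2aM_{T_j})<\infty.$$
Take the coupling of Theorem 2.1(iii) along $\mathcal J$.

For each $j\in\mathcal J$, recompute $\Lambda^g_{M_{T_j},T_j}$ after replacing $g_1,\dots,g_{T_{j-1}}$ by fresh independent copies. Call the result $\widetilde\Lambda_j$. These variables are independent. By (13), $\widetilde\Lambda_j$ lies in a given ball around $s$ with probability at least $\exp(-aM_{T_j})$ for large $j$. By the second Borel–Cantelli lemma, $s$ is almost surely a cluster point of $\{\widetilde\Lambda_j\}$.

The replacement changes each Fourier coefficient by a centred Gaussian vector with second moment at most $CT_{j-1}/T_j\le C/j$. The average of the squared changes thus has second moment $O(j^{-2})$, so it tends to zero almost surely. By (12), $s$ is almost surely a cluster point of $\{\Lambda_{M_T,T}\}$.

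Apply this to a countable dense subset of $\{I<1/\kappa\}$. Cluster sets are closed, so the cluster set almost surely contains the closure of $\{I<1/\kappa\}$. For $\kappa>0$ this closure is $\mathcal K$, by convexity. For every finite $\kappa$ it contains more than one point in the variance case, which rules out almost sure convergence. This completes the proofs of Theorems 3.1 and 3.2. □

**PROOF of Theorem 4.2**

*Step 1: reduction to (H).* Put $\xi_t^{(m)}=\sum_{|j|\le m}\mathcal P_{t+j}\xi_t$ and $\epsilon_m=\|\xi_0-\xi_0^{(m)}\|_2$, so that $\epsilon_m\to0$. The series $\xi^{(m)}$ satisfies (H) and has finitely many nonzero autocovariances. It therefore has a continuous spectral density $V_m/2\pi$. Its spectral measure converges in total variation to that of $\xi$, so the latter has a density $V/2\pi$. Moreover,
$$\frac1{2\pi}\int_0^{2\pi}\big(\sqrt V-\sqrt{V_m}\big)^2d\omega\le\epsilon_m^2.$$
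By Parseval's identity and the ergodic theorem,
$$\frac1T\sum_{r=0}^{T-1}|Z_T(r)-Z_T^{(m)}(r)|^2\to\epsilon_m^2\quad\text{almost surely}.$$
Thus both the empirical measures and their proposed limits change, asymptotically, by at most $\epsilon_m$ in the bounded Lipschitz metric. We may therefore assume $\xi=\xi^{(m)}$.

*Step 2: one frequency band.* Let $\Theta$ be uniform on the circle and independent of the original space. For fixed $\omega$, consider
$$\zeta_t=\xi_te^{-i(t\omega+\Theta)}\in\mathbb C=\mathbb R^2.$$
This sequence is stationary for the product of $\mathsf S$ with rotation by $\omega$. The product is ergodic unless $e^{ik\omega}$ is an eigenvalue of $\mathsf S$ for some integer $k\ne0$. This excludes only countably many $\omega$. For any other $\omega$, the sequence $\zeta$ satisfies (H) with $p=2$ for the filtration $\mathcal F_t\vee\sigma(\Theta)$. Its long run covariance is $V(\omega)I_2/2$.

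Fix $\ell$, and put $M=\lfloor T/\ell\rfloor$, $r_0=\lceil T\omega/2\pi\rceil$ and $\vartheta=\omega_{r_0}-\omega$. Let $D_\ell(\omega)$ be the upper limit, as $T\to\infty$, of the bounded Lipschitz distance between $\mathcal N_{\mathbb C}(V(\omega))$ and the empirical law of $\{Z_T(r_0+r):0\le r<M\}$. We have
$$e^{-i\Theta}Z_T(r_0+r)=\frac1{\sqrt T}\sum_{t=1}^T\zeta_te^{-it(\omega_r+\vartheta)},$$
and the rotation by $\Theta$ does not change this distance.

Apply Lemma A.4 to $\zeta$, with a given $\epsilon$ and any fixed $\ell\ge\ell_0$. The family $\{(n,\ell):n\ge\ell\}$ is $2$-admissible. For each $T$, the transforms of the Gaussian sequence at the frequencies $\omega_r+\vartheta$, $0\le r<M$, are iid $\mathcal N_{\mathbb C}(V(\omega))$. Since $M$ is proportional to $T$, their empirical law converges almost surely, by Sanov's theorem and the Borel–Cantelli lemma. Lemma A.6 now gives $\mathrm ED_\ell(\omega)\le C\epsilon$. Hence
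$$\lim_{\ell\to\infty}\mathrm ED_\ell(\omega)=0\quad\text{for almost every }\omega.\tag{17}$$

*Step 3: averaging the bands.* Let $h(\omega,z)$ be periodic in $\omega$, with bounded Lipschitz norm at most one. When $\omega$ is uniform on the circle, every Fourier frequency belongs to the band of Step 2 with the same probability. The band has width at most $2\pi/\ell$. By Fatou's lemma,
$$\limsup_T\Big|\frac1T\sum_{r=0}^{T-1}h(\omega_r,Z_T(r))-\int_0^{2\pi}\!\!\int h(\omega,z)\,\mathcal N_{\mathbb C}(V(\omega))(dz)\,\frac{d\omega}{2\pi}\Big|\le\frac{2\pi}\ell+\int_0^{2\pi}D_\ell(\omega)\,\frac{d\omega}{2\pi}.$$
By (17) and bounded convergence, the expectation of the right side tends to zero as $\ell\to\infty$. The left side is therefore zero almost surely. A countable convergence determining family of such functions $h$ completes the proof. □
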